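# Maximum Margin Boosting and the Cost of Message Passing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bagging fits all of its models at once, while boosting passes weights from each model to the next. We determine how many rounds of this message passing are needed to maximize the minimal margin, or to minimize the exponential loss. The weak learner is assumed to return the best member of its dictionary for any real, possibly negative, observation weights, and it may be called polynomially many times per round. For dictionaries of $[-1,1]$-valued functions with log-cardinality $d$, and margin accuracy $\gamma$, the answer is $\min\{\gamma^{-2},d^{1/4}/\gamma\}$ up to logarithmic factors. The upper bound also covers classifiers of VC dimension $d$. The lower bound applies to votes formed from the returned hypotheses, with $d$ at least polylogarithmic and a sample polynomially larger than the number of calls. If the weights are capped at $W$ times their mean, about $(Wd/\gamma^2)^{1/3}$ rounds suffice. Hence for $d$ polynomially below $\gamma^{-4}$, Huberizing the exponential loss makes boosting polynomially more parallel.

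## 1. INTRODUCTION

Rosset [17] observed that bagging [2] is boosting with a linear loss, and that such a loss needs no "message passing" between iterations. He connected bagging to AdaBoost [10] through Huberized losses, which cap the observation weights. This raises a quantitative question. Bagging needs one round of calls to the weak learner, and standard boosting needs about $\gamma^{-2}$ rounds to come within $\gamma$ of the best margin. How many rounds are really necessary, and does the answer depend on the robustness of the loss?

Known lower bounds suggest that little can be saved. If the weak learner promises only an advantage of $\gamma$, about $\gamma^{-2}$ rounds are needed unless the number of calls per round is exponential in the VC dimension [11, 14, 15, 7]. The weak learner of [17], however, *minimizes* the weighted error. Such a learner must still be called about $\gamma^{-2}$ times in total [12], but the calls need not be sequential. Methods from parallel convex optimization can exploit this [9, 3, 4, 5, 19, 8]. Their bounds pay a power of the ambient dimension, which here is the sample size $n$.

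We remove this power of $n$ and find the optimal number of rounds for the minimal margin. Let $d$ be the log-cardinality or the VC dimension of the dictionary. Up to logarithmic factors, the picture is as follows.

| Objective | Rounds |
|---|---|
| Mean margin (linear loss) | $1$ |
| Weights capped at $W$ times their mean (Huberized loss) | at most $(Wd/\gamma^2)^{1/3}$ |
| Minimal margin (exponential loss) | $\min\{\gamma^{-2},\,d^{1/4}/\gamma\}$, and this is optimal |

The last line is our main result (Theorems 5 and 6). The middle line is the easy case of the same algorithm, and we include it for comparison. Our upper bounds call an exact weak learner on perturbed weights, some of which may be negative. Our lower bound uses real-valued ("confidence-rated" [18]) hypotheses, applies to votes of the returned hypotheses, and takes $n$ polynomially larger than the number of calls per round.

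Both halves of the main result turn on the fact that uncapped weights can move to tiny groups of observations that were negligible before. The algorithm follows these moves by slowly changing how strongly each observation is perturbed. The lower bound hides a long sequence of separate problems on such groups.

## 2. BOOSTING, BAGGING AND ROUNDS

Our setting has these components:

- A sample $\{\mathbf x_i,y_i\}_{i=1}^n$ with $y_i\in\{-1,+1\}$.
- A dictionary $\mathcal H$ of functions with values in $[-1,1]$, closed under negation. We identify $h$ with its margin vector $u=(y_ih(\mathbf x_i))_{i\le n}$, assume that these vectors form a compact set, and write $f(w)=\max_{u\in\mathcal H}\langle w,u\rangle$.
- A weak learner which, given $w\in\mathbb R^n$, returns some $u$ attaining $f(w)$. For classifiers this is weighted error minimization, where a negative weight flips the label.
- A number $d\ge1$ such that every vector $\xi$ of independent centered Gaussians satisfies
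$$\mathbb E f(\xi)\le\Big(d\sum_i \mathrm{Var}\,\xi_i\Big)^{1/2}.\tag{1}$$
This holds with $d=2\ln|\mathcal H|$. For classifiers it also holds with $d$ a constant times the VC dimension, by Dudley's entropy integral [20, Chapter 8].

An algorithm works in *rounds*. In each round it submits up to $t$ weight vectors, chosen using the answers from earlier rounds. At the end it outputs a *vote* $F\in[-1,1]^n$, meaning a convex combination of returned hypotheses and their negatives. As in [11], we count rounds and calls, and not the computation between rounds.

### 2.1 Capped weights and Huberized loss

Let $\mathbf u$ be the uniform distribution on the sample. For $1\le W\le n$, let $P$ be the set of distributions $w$ with all $w_i\le W/n$. For $\Lambda\in(0,\infty]$, put $\varphi(w)=\mathrm{KL}(w\|\mathbf u)/\Lambda$. Our objective is
$$M(F)=\min_{w\in P}\,[\langle w,F\rangle+\varphi(w)],\qquad M^*=\max_{F\in\mathrm{conv}\,\mathcal H}M(F)=\min_{w\in P}\,[f(w)+\varphi(w)].$$
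The last equality is the minimax theorem, and $0\le M^*\le1$.

For $\Lambda=\infty$, $M(F)$ is the mean of the worst $n/W$ margins. Thus $W=1$ gives the mean margin, and $W=n$ gives the minimal margin. For finite $\Lambda$ we recover the losses of [17], by a standard duality (compare [22]).

PROPOSITION 1. *Let $C_W(m)$ equal $e^{-m}$ for $m\ge-\ln W$, continued linearly below that point. For $\Lambda<\infty$,*
$$-\Lambda M(F)=\inf_b\Big[\frac1n\sum_iC_W(\Lambda F_i+b)+b-1\Big].$$
*For $W=n$ this equals $\ln\big(\frac1n\sum_ie^{-\Lambda F_i}\big)$.*

PROOF. We have $C_W(m)=\max_{0\le v\le W}(v-v\ln v-vm)$. Set $v_i=nw_i$ and let $b$ be the Lagrange multiplier of the constraint $\sum_iw_i=1$. For $W=n$ the cap is inactive, and the claim is the Gibbs variational formula. □

So $\Lambda$ is the $l_1$ norm allowed for the coefficients, and the offset $b$ normalizes the weights.

## 3. BOOSTING WITH BAGGED STEPS

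We bag by adding Gaussian noise to the weights, as in the "wagging" of [1]. A *reference* vector $\pi>0$ and a scale $\sigma$ define the noise and a norm:
$$\xi_i\sim N(0,\sigma^2\pi_i)\ \text{ independently},\qquad \|w\|_\pi^2=\sum_i\frac{w_i^2}{\sigma^2\pi_i}.$$
Put $S=\sigma\sqrt{\|\pi\|_1}$, so that $\mathbb Ef(\xi)\le S\sqrt d$ by (1).

We replace the constraint $w\in P$ by the penalty
$$\psi(w)=\min_{w'\in P}\,[\varphi(w')+\|w-w'\|_1].$$
This function is convex and 1-Lipschitz in $l_1$, and it is at most $\varphi$ on $P$. The function $f$ is also 1-Lipschitz in $l_1$, so $f+\psi\ge M^*$ everywhere. By Jensen's inequality, the convex function
$$J(w)=\mathbb Ef(w+\xi)+\psi(w)$$
is also at least $M^*$ everywhere.

### 3.1 One round of bagging

A single bag, drawn around one weight vector, lets us boost within a whole ball around it. The use of importance weights for this purpose is taken from [5].

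LEMMA 2. *Given $x,y\in\mathbb R^n$ and $\zeta>0$, one round of $t$ calls produces a vote $F$ and a point $x'$ with the following property. Put $G(w)=\langle F,w\rangle+\psi(w)$ and $g=\min\{G(w):\|w-y\|_\pi\le1\}$. Except with probability $7/t+42S/(\zeta\sqrt t)$,*
$$g\ge J(x')-S\sqrt d-\zeta,\qquad G(x)-g\le J(x)-J(x')+\zeta.\tag{2}$$

PROOF. Draw independent copies $\eta_1,\dots,\eta_t$ of $\xi$, and let $u_j$ be the answer to the query $y+\eta_j$. We process the answers in order, maintaining a point $w_j$ in the ball and starting from $w_1=y$. Define
$$\xi_j=y+\eta_j-w_j,\qquad\lambda_j=\exp\big(\langle w_j-y,\eta_j\rangle_\pi-\tfrac12\|w_j-y\|_\pi^2\big).$$
Conditionally on the first $j-1$ answers and draws, $\mathbb E[\lambda_j\chi(\xi_j)]=\mathbb E\chi(\xi)$ for every integrable $\chi$. Also $\mathbb E\lambda_j^2\le e$ and $\mathbb E\lambda_j^3\le e^3$.

Let $l_j(w)=\langle u_j,w\rangle+\psi(w)$. Its subgradients have dual norm at most $2S$. We obtain $w_{j+1}$ by a projected subgradient step on $\lambda_jl_j$ in the norm $\|\cdot\|_\pi$, with step size $1/(S\sqrt t)$. The usual regret bound [23] gives, for all $w$ in the ball,
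$$\sum_j\lambda_j\big(l_j(w_j)-l_j(w)\big)\le E_0:=\frac{S\sqrt t}2+\frac{2S}{\sqrt t}\sum_j\lambda_j^2 .$$
Here $\mathbb EE_0\le6S\sqrt t$. Write "avg" for the average with weights proportional to $\lambda_j$, and set $F=\mathrm{avg}\,u_j$ and $x'=\mathrm{avg}\,w_j$.

Since $u_j$ is a maximizer at $w_j+\xi_j$, we have $\langle u_j,w_j\rangle=f(w_j+\xi_j)-\langle u_j,\xi_j\rangle$. Therefore
$$g+\frac{E_0}{\sum_j\lambda_j}\ \ge\ \mathrm{avg}\,[f(w_j+\xi_j)+\psi(w_j)]-\mathrm{avg}\,\langle u_j,\xi_j\rangle.\tag{3}$$
We can bound the last term in two ways:
$$\langle u_j,\xi_j\rangle\le f(\xi_j),\qquad\langle u_j,\xi_j\rangle\le f(x+\xi_j)-\langle u_j,x\rangle .$$
Now replace $f(w_j+\xi_j)$, $f(\xi_j)$ and $f(x+\xi_j)$ by the corresponding expectations over $\xi$, and use $\mathrm{avg}\,J(w_j)\ge J(x')$. The two bounds then turn (3) into the two parts of (2), provided that the total error is at most $\zeta$.

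Each replacement costs $|\sum_j\lambda_j\chi_j(\xi_j)|/\sum_j\lambda_j$. Here $\chi_j$ is determined by the past, has Gaussian mean zero, and is $S$-Lipschitz in $\|\cdot\|_\pi$. Gaussian concentration gives $\mathbb E\chi_j(\xi)^4\le16S^4$. By Cauchy–Schwarz,
$$\mathbb E[\lambda_j^2\chi_j(\xi_j)^2]\le(\mathbb E\lambda_j^3)^{1/2}\,(16S^4)^{1/2}\le18S^2 .$$
Each of the three sums is a martingale, so its expected absolute value is at most $5S\sqrt t$. Together with $E_0$, the numerators have expectation at most $21S\sqrt t$. By Chebyshev's inequality, $\sum_j\lambda_j\ge t/2$ except with probability $7/t$. Markov's inequality completes the proof. □

### 3.2 The algorithm

The algorithm is given a level $v\in[0,M^*]$ and seeks a vote with $M(F)\ge v-\gamma$, where $0<\gamma\le1$. It maintains the set $Q$ of weight vectors that its votes do not yet handle.

ALGORITHM 1. *Boosting with bagged steps*

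1. *Set $x=\mathbf u$ and $Q=P$, and initialize $\pi$.*
2. *While $Q$ is nonempty:*

   (a) *Let $z$ minimize $\mathrm{KL}(z\|\mathbf u)$ over $Q$.*

   (b) *If $\sum_i(z_i-\pi_i)_+>\alpha$, replace $\pi$ by the coordinatewise maximum of $\pi$ and $z$.*

   (c) *Apply Lemma 2 with $y=(1-\theta)x+\theta z$, obtaining $F,x',G,g$. Put $D=G(x)-g$.*

   (d) *If $G(x)-D/\theta\ge v-\gamma/2$, make a **cut**: keep in $Q$ only those $w$ with $\langle F,w\rangle+\varphi(w)\le v-\gamma$.*

   (e) *Otherwise make a **move**: set $x=x'$.*
3. *Output the convex combination of the votes used in cuts that maximizes $M$.*

Comments:

1. When $Q$ is empty, the minimax theorem shows that the output has $M\ge v-\gamma$.
2. Step 2(a) is the totally corrective re-weighting of [21]. The interplay of $x$, $y$ and $z$ follows accelerated level methods [13] and ball acceleration [4]. Step 2(b) is what allows unbounded weights.
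3. We use two settings of the parameters. In both, $\sigma=\gamma/(8\sqrt{d\Pi})$ and $\zeta=\theta\gamma/16$, where $\Pi$ will bound $\|\pi\|_1$.

   *Fixed reference.* Take $\pi=W\mathbf u$, $\Pi=W$, $\alpha=1$ and $\theta=(\gamma^2/(dW))^{1/3}$. Step 2(b) never changes $\pi$.

   *Growing reference*, for $d\le\gamma^{-4}$. Start with $\pi=\mathbf u$, and take
   $$\alpha=\gamma d^{1/4},\quad q=\lceil\log_2(1+1024\gamma^{-2}\ln W)\rceil,\quad\Pi=(1+q\sqrt{\ln W})^2,\quad\theta=\sqrt{\alpha/(d\Pi)} .$$

## 4. PROPERTIES OF THE ALGORITHM

Let $z_0=\mathbf u,z_1,z_2,\dots$ be the values of $z$ after $0,1,2,\dots$ cuts, as long as $Q$ is nonempty. Put $\Phi_j=\mathrm{KL}(z_j\|\mathbf u)\in[0,\ln W]$. The sets $Q$ are convex and decreasing, so the Pythagorean inequality for relative entropy [6] gives
$$\|\sqrt{z_j}-\sqrt{z_i}\|_2^2\le\mathrm{KL}(z_j\|z_i)\le\Phi_j-\Phi_i\qquad(i<j).\tag{4}$$

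**Every cut makes progress**

LEMMA 3. *A cut that leaves $Q$ nonempty increases $\Phi$ by at least $\theta/1024$ with the fixed reference, and by at least $\gamma^2/(1024\alpha)$ with the growing reference.*

PROOF. If $\|w-z\|_\pi\le1/\theta$, then $(1-\theta)x+\theta w$ lies in the unit ball around $y$. By convexity $g\le(1-\theta)G(x)+\theta G(w)$. Hence
$$G(w)\ge G(x)-D/\theta\ge v-\gamma/2\qquad\text{whenever }\|w-z\|_\pi\le1/\theta.\tag{5}$$
The next value $z'$ of $z$ has $G(z')\le v-\gamma$.

Put $a=\sqrt z$, $b=\sqrt{z'}$ and $H=\|b-a\|_2$. By (4) it is enough to bound $H^2$ from below. Let $A=\{i:a_i+b_i>4\sqrt{\pi_i}\}$, and let $w$ agree with $z$ on $A$ and with $z'$ elsewhere. Then $\|w-z\|_\pi^2\le16H^2/\sigma^2$.

If $\|w-z\|_\pi>1/\theta$, we get $H^2>\sigma^2/(16\theta^2)$, which is the claimed value in both settings. With the fixed reference, $A$ is empty and $w=z'$, so by (5) this case always holds.

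Otherwise (5) applies to $w$. Since $G$ is 2-Lipschitz in $l_1$,
$$\gamma/2\le2\|w-z'\|_1\le2H\Big(\sum_{i\in A}(a_i+b_i)^2\Big)^{1/2}.$$
For $i\in A$ we have $a_i+b_i\le2\sqrt{\pi_i}+2(a_i-\sqrt{\pi_i})_++|b_i-a_i|$ and $2\sqrt{\pi_i}<(a_i+b_i)/2$. Thus
$$a_i+b_i\le4(a_i-\sqrt{\pi_i})_++2|b_i-a_i| .$$
Step 2(b) ensures $\sum_i(a_i-\sqrt{\pi_i})_+^2\le\sum_i(z_i-\pi_i)_+\le\alpha$. It follows that $\gamma/2\le8H\sqrt\alpha+4H^2$, and so $H^2\ge\min\{\gamma^2/(1024\alpha),\gamma/16\}$. The first term is the smaller because $\alpha\ge\gamma$. □

**The reference stays small**

The growing reference dominates many different distributions, so its mass could in principle be large. Inequality (4) prevents this, by the Rademacher–Menshov chaining argument.

LEMMA 4. *Throughout the algorithm, $\|\pi\|_1\le\Pi$.*

PROOF. Only the growing reference needs proof. By Lemma 3 and $\alpha\le1$, every index $j$ is less than $2^q$. Using the binary expansion of $j$, write $\sqrt{z_j}-\sqrt{z_0}$ as a sum of increments over dyadic intervals, with at most one interval of each of $q$ lengths.

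For a given length the intervals are disjoint. By (4), the squared norms of their increments sum to at most $\ln W$. The coordinatewise maximum of the absolute values of these increments therefore has norm at most $\sqrt{\ln W}$. Hence $\|\max_j\sqrt{z_j}\|_2\le1+q\sqrt{\ln W}$. Finally, $\pi\le\max_jz_j$. □

**The number of rounds**

THEOREM 5. *Let $\mathcal H$ satisfy (1). Let $0<\gamma\le1$, $1\le W\le n$, $\Lambda\in(0,\infty]$ and $\ell=\ln(3W/\gamma)$. There is a randomized algorithm which, with probability at least $0.9$, outputs a vote with $M(F)\ge M^*-\gamma$. It uses*
$$T=O\Big(\min\Big\{\frac{\ell}{\gamma^2},\ \ \Big(\frac{Wd}{\gamma^2}\Big)^{1/3}\ell,\ \ \frac{d^{1/4}}\gamma\,\ell^3\Big\}\Big)$$
*rounds, with $O(T^4/\gamma)$ calls per round.*

PROOF. We first fix a level $v\in[0,M^*]$ and show how to reach $v-\gamma$.

The first bound is that of [21]. In each round, query $z$ itself and cut with the answer $u$. Then $\langle u,z\rangle+\varphi(z)\ge v$, while the next point has $\langle u,z'\rangle+\varphi(z')\le v-\gamma$ and $\varphi(z')\ge\varphi(z)$. So $\|z-z'\|_1\ge\gamma$, and Pinsker's inequality with (4) allows at most $1+2\gamma^{-2}\ln W$ rounds. This also gives the third bound when $d>\gamma^{-4}$.

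For the other bounds we run Algorithm 1. By Lemma 4, $S\sqrt d\le\gamma/8$ and $S/\zeta\le2/\theta$. In both settings $1/\theta=O(T)$. So $t=O(T^4)$ calls make (2) hold in all of the first $T$ rounds with probability at least $0.9$, and we assume that it does.

To count the moves, define
$$e(x)=J(x)-v+\gamma/4 .$$
This is always at least $\gamma/4$, and initially it is at most $2$. In a move, the test in step 2(d) fails, which means $g-(1-\theta)D/\theta<v-\gamma/2$. The first part of (2) gives
$$(1-\theta)D/\theta>g-v+\gamma/2\ge e(x')>0,$$
and so $D>\theta e(x')$. The second part of (2) now gives
$$(1+\theta)e(x')\le e(x)+\zeta\le(1+\theta/4)e(x).$$
Each move therefore decreases $\ln e(x)$ by at least $\theta/3$. Cuts leave it unchanged.

Only step 2(b) can increase $\ln e(x)$. Adding mass $m$ to $\pi$ adds independent noise of total variance $\sigma^2m$. By (1) and the subadditivity of $f$, this raises $J(x)$ by at most $\sigma\sqrt{dm}$. It therefore raises $\ln e(x)$ by at most $4\sigma\sqrt{dm}/\gamma=\frac12\sqrt{m/\Pi}$. Every such $m$ exceeds $\alpha$, and their sum is at most $\Pi$. Hence $\sum\sqrt m\le\Pi/\sqrt\alpha$, and the total increase is at most $\frac12\sqrt{\Pi/\alpha}$.

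With the fixed reference there are at most $(3/\theta)\ln(8/\gamma)$ moves, and by Lemma 3 at most $1+1024\,\theta^{-1}\ln W$ cuts. This is the second bound.

With the growing reference the numbers of moves and of cuts are at most
$$3\sqrt{\frac{d\Pi}\alpha}\Big(\ln\frac8\gamma+\frac12\sqrt{\frac\Pi\alpha}\Big)\qquad\text{and}\qquad1+\frac{1024\,\alpha\ln W}{\gamma^2}.$$
We have $\sqrt d/\alpha=\alpha/\gamma^2=d^{1/4}/\gamma$, $\alpha\le1$ and $\Pi=O(\ell^3)$. This gives the third bound.

Finally, $M^*$ is unknown. We run all levels $v\in\{0,\gamma,2\gamma,\dots\}\cap[0,1]$ in parallel for $T$ rounds and keep the best output. The largest level not exceeding $M^*$ reaches $M^*-2\gamma$. Replacing $\gamma$ by $\gamma/2$ completes the proof. □

## 5. A LOWER BOUND FOR UNBOUNDED WEIGHTS

We place $K$ separate problems on $K$ tiny random sets of observations. Each takes $B$ rounds to solve, and the weak learner reveals nothing about one before the previous one is finished. Within a problem we use the ordered random directions of [16], protected by a "wall" in the spirit of [3]. The sequence of hidden sets is what multiplies $B$ by $K$.

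THEOREM 6. *There are universal constants $c,C>0$ for which the following holds. Let $\gamma\le c$, $t\ge1$, $L=\ln(td/\gamma)$, $d\ge CL^2$ and $n=\lceil e^{40L}\rceil$. Let $3e^{16L}\le W\le n$ and $51L/\gamma\le\Lambda\le\infty$. Consider any randomized algorithm that makes $t$ calls per round, with arbitrary real weights, for at most*
$$c\,\min\Big\{\frac1{\gamma^2},\ \frac{d^{1/4}}{\gamma\sqrt L}\Big\}$$
*rounds. There are a dictionary of at most $e^{d/2}$ functions with values in $[-1,1]$ and an exact weak learner for it such that $M^*\ge2\gamma$, while with probability at least $0.9$ the algorithm's vote has $M(F)<\gamma$.*

PROOF. We use a random dictionary, described by its margin vectors, and we fix the algorithm's coins. Averaging then gives the theorem.

**Parameters.** Let $s=\lfloor d/(C_1L)\rfloor$ for a large constant $C_1$, and take $C$ so large that $s\ge300L$. Let $B$ be the largest odd integer that is at most $\min\{\sqrt{s/(300L)},(600\gamma)^{-2}\}$. For independent uniform signs $\phi_1,\dots,\phi_B$, put
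$$a=\mathbb E\Big[\phi_1\Bigm|\sum_j\phi_j>0\Big]=2^{1-B}\binom{B-1}{(B-1)/2}\ge\frac1{\sqrt{2B}} .$$
Set
$$K=\lfloor a/(400\gamma)\rfloor\ge1,\qquad\beta=10\gamma K\le a/40,\qquad p=e^{-16L},\qquad R=2^{6s}.$$
We show that $T=KB$ rounds do not suffice. This is enough, because $T\ge\sqrt B/(1200\gamma)$. Note that $K\le1/\gamma$, $B\le\gamma^{-2}$ and $tT\le e^{3L}$.

**The dictionary.** Let $S_0$ be the whole sample. For $1\le k\le K$, let $S_k$ contain each observation independently with probability $p$. Draw independent vectors of uniform signs
$$\omega_{k,r}\quad(0\le k\le K,\ r\le R),\qquad\phi_{k,j}\quad(1\le k\le K,\ j\le B).$$
Put $g_{k,j}=(a\mathbf 1-\phi_{k,j})/4$.

For a vector $g$, let $\mathrm{Pat}_k(g)$ consist of all vectors obtained as follows: take $g$ or $-g$, set it to zero outside $S_k$, and overwrite at most $s$ coordinates in $S_k$ by $\pm1$. Define
$$\mathcal W_k=\bigcup_r\mathrm{Pat}_k(\omega_{k,r}),\qquad\mathcal G_k=\mathcal W_k\cup\bigcup_jb_j\,\mathrm{Pat}_k(g_{k,j}),\qquad b_j=\tfrac14\Big(1-\frac j{2B}\Big).$$
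We call $\mathcal W_k$ the $k$-th *wall*. The dictionary consists of the two constants $\pm2\gamma\mathbf 1$, the wall $\mathcal W_0$, and for $k=1,\dots,K$ the *stage*
$$\big\{c_k\big(\pm(10\gamma\mathbf 1-\beta\mathbf 1_{S_k})+u\big):u\in\mathcal G_k\big\},\qquad c_k=\tfrac12\Big(1-\frac k{2K}\Big).$$
It is closed under negation and its entries lie in $[-1,1]$. Its log-cardinality is $O(sL)$, which is at most $d/2$ if $C_1$ is large. The constant hypothesis gives $M^*\ge2\gamma$.

**An ideal run.** Number the rounds by pairs $(k,j)$ in lexicographic order. In round $(k,j)$, call the following hypotheses *released*:

- the wall $\mathcal W_0$ and all stages before $k$;
- the members of stage $k$ built from $\mathcal W_k$ or from $g_{k,1},\dots,g_{k,j}$.

The constants are never released. The weak learner breaks ties by a fixed order in which hypotheses released earlier come first. In the *ideal run* it maximizes over the released hypotheses only. The queries of an ideal round are then independent of every random object not used by a hypothesis released in an earlier round.

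We show that, with high probability, no unreleased hypothesis beats the best released one on any ideal query. The real and ideal runs then coincide.

For a query $w$ and an index $k$, split $S_k$ into the $s$ coordinates with the largest $|w_i|$ and the rest. Let $A$ be the $l_1$ norm of $w$ on the first part. Let $\rho$ and $\tau$ be its $l_2$ and $l_\infty$ norms on the rest, so that $A\ge s\tau$. Define
$$\Omega_k=A+\sqrt s\,\rho,\qquad Y=\sum_iw_i,\qquad Y_k=\sum_{i\in S_k}w_i .$$

**Step 1: the walls.** We claim that, with high probability, for every ideal query and every $k\ge0$,
$$\max_{u\in\mathcal W_k}\langle w,u\rangle\ge\Omega_k/3.\tag{6}$$

First fix $w$ and $S_k$, and consider a single sign vector $\omega$, overwritten to agree with the signs of $w$ on the $s$ largest coordinates. Its value is $A$ plus a random signed sum over the rest.

If $\rho^2\le2s\tau^2$, then $A\ge\Omega_k/3$, and the signed sum is nonnegative with probability at least $1/2$. Otherwise we can greedily divide the rest into $s$ groups, each of squared norm at least $\rho^2/(2s)$. By the Paley–Zygmund inequality, each group contributes at least half of its norm with probability at least $3/32$. If all groups do so, the sum is at least $\sqrt s\rho/3$. In both cases, $\omega$ achieves (6) with probability at least $2^{-4s}$.

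The queries depend on the walls, so we take a union bound. Fix all random objects except the walls, and name each hypothesis by its indices, signs and overwritten coordinates. There are at most $e^{dtT}$ possible lists of names for the answers given before a round. For a fixed list, a query depends on at most $tT$ wall vectors. The remaining vectors of $\mathcal W_k$ all fail with probability at most
$$(1-2^{-4s})^{R-tT}\le\exp(-2^{2s-1}).$$
Since $s\ge300L$ and $dtT\le e^{4L}$, the union over lists, queries and $k$ has probability $O(e^{-L})$.

**Step 2: the current stage.** Consider a query in round $(k,j)$, and condition on it and on $S_k$. For $j'\ge j$, let $V_{j'}$ be the maximum of $\langle w,u\rangle$ over $\mathrm{Pat}_k(g_{k,j'})$. These variables are identically distributed, and their mean satisfies $\mu\ge a|Y_k|/4$.

Overwriting coordinate $i$ of $\pm g_{k,j'}$ gains between $|w_i|/2$ and $3|w_i|/2$. So a coordinate with $|w_i|>3\tau$ is always among the $s$ best to overwrite, and its sign $\phi_{k,j'}(i)$ does not affect $V_{j'}$. Any other sign changes $V_{j'}$ by at most $|w_i|/2$. The squares of these bounds sum to at most
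$$(9s\tau^2+\rho^2)/4\le9\Omega_k^2/(4s).$$
McDiarmid's inequality gives
$$|V_{j'}-\mu|\le\Omega_k/(5B),\tag{7}$$
except with probability $2e^{-s/(30B^2)}\le2e^{-10L}$. There are at most $tTB\le e^{5L}$ such events, and we assume that (7) holds in all of them.

Let $\Gamma$ be the maximum of $\langle w,u\rangle$ over the released part of $\mathcal G_k$, and let $j'>j$.

- If $\mu\ge\Omega_k$, then $b_jV_j-b_{j'}V_{j'}\ge\mu/(8B)-\Omega_k/(10B)\ge0$, and also $b_jV_j\ge\mu/10$.
- If $\mu<\Omega_k$, then $b_{j'}V_{j'}\le0.3\,\Omega_k$, while (6) gives $\Gamma\ge\Omega_k/3\ge\mu/3$.

In both cases no unreleased member of stage $k$ beats the released ones, and $\Gamma\ge\mu/10\ge\beta|Y_k|$. The best released value $f^\circ$ therefore satisfies
$$f^\circ\ge c_k\big(|10\gamma Y-\beta Y_k|+\Gamma\big)\ge10c_k\gamma|Y|\ge2.5\gamma|Y|.\tag{8}$$
In particular, the constants do not beat $f^\circ$.

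**Step 3: later stages.** Let $k'>k$. The best value in stage $k'$ is at most $c_{k'}(10\gamma|Y|+Z)$, where
$$Z=|Y_{k'}|+\max_{u\in\mathcal G_{k'}}\langle w,u\rangle .$$
All objects of that stage are independent of $w$. Let $w'$ be the restriction of $w$ to $S_{k'}$, and condition on this set.

The means of the vectors $g_{k',j}$ contribute at most $|Y_{k'}|$ to the maximum. The random signs contribute at most $\sqrt{2\ln(2R+2B)}\,\|w'\|_2\le4\sqrt s\,\|w'\|_2$ in expectation. Overwriting contributes at most $2\sqrt s\,\|w'\|_2$. Moreover,
$$\mathbb E|Y_{k'}|\le p|Y|+\sqrt p\,\|w\|_2,\qquad\mathbb E\|w'\|_2\le\sqrt p\,\|w\|_2 .$$
Hence $\mathbb EZ\le8\sqrt{sp}\,(|Y|+\|w\|_2)$. By Markov's inequality,
$$Z\le\gamma^2(|Y|+\|w\|_2),$$
except with probability $8\sqrt{sp}/\gamma^2\le8e^{-5L}$. There are at most $tTK\le e^{4L}$ such events, and we assume that the bound holds in all of them.

Applying (6) with $k=0$ gives $f^\circ\ge\|w\|_2/3$. Together with (8), this gives $|Y|+\|w\|_2\le f^\circ/\gamma$, so $Z\le\gamma f^\circ$. Since $c_{k'}/c_k\le1-1/(2K)$, the best value in stage $k'$ is at most
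$$\Big(1-\frac1{2K}\Big)f^\circ+\frac\gamma2f^\circ\le f^\circ .$$
So the two runs coincide, and the constants are never returned.

**Step 4: the other hypotheses have no margin.** Define the weights
$$w^*_i=\frac2{Kpn}\,\#\Big\{k\ge1:\ i\in S_k,\ \sum_j\phi_{k,j}(i)>0\Big\}\ \le\ \frac2{pn}.$$
We have $\mathbb E\langle w^*,\mathbf 1\rangle=1$, and for $k\ge1$,
$$\mathbb E\langle w^*,\mathbf 1_{S_k}\rangle=\frac{1+(K-1)p}K .$$
Consequently $|\mathbb E\langle w^*,10\gamma\mathbf 1-\beta\mathbf 1_{S_k}\rangle|\le p$. By the definition of $a$, the restriction of $g_{k,j}$ to $S_k$ has expected inner product at most $p$ in absolute value with $w^*$. For each wall vector, restricted to its set, this expectation is zero.

Each of these inner products is a sum of $n$ independent terms bounded by $2/(pn)$, and there are at most $e^d$ of them. Since $\gamma^2p^2n\ge e^{6L}$ and $d\le e^L$, Hoeffding's inequality puts all of them within $\gamma/10$ of their means, except with probability $O(e^{-L})$. Overwriting changes an inner product by at most $4s/(pn)$.

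Thus $\langle w^*,\mathbf 1\rangle\ge0.9$, and $|\langle w^*,u\rangle|\le\gamma/2$ for every hypothesis $u$ other than the two constants. After normalization, the entries of $w^*$ are at most $3/(pn)$. So it lies in $P$, and its penalty $\varphi$ is at most $\ln(3/p)/\Lambda\le\gamma/3$. Every vote of the returned hypotheses therefore has
$$M(F)\le\gamma/1.8+\gamma/3<\gamma .$$
The total failure probability is $O(e^{-L})$, which is below $0.1$ if $c$ is small. □

By Proposition 1, the two theorems also apply to AdaBoost's loss. Take $W=n$, and choose $\gamma=(\ln2)/\Lambda$ in Theorem 5 and $\gamma=51L/\Lambda$ in Theorem 6. Under the conditions of these theorems, minimizing the exponential loss to within a factor of two, over coefficients of $l_1$ norm at most $\Lambda$, takes $\min\{\Lambda^2,d^{1/4}\Lambda\}$ rounds up to logarithmic factors.

The standard resisting oracle argument shows that the speed-up depends on randomization.

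COROLLARY 7. *For small $\gamma$ and any $t$, every deterministic algorithm with $t$ calls per round needs $\Omega(\gamma^{-2})$ rounds to come within $\gamma$ of the best minimal margin. This holds already for $[-1,1]$-valued dictionaries with at most $2t\gamma^{-2}+2$ members and samples of size polynomial in $t/\gamma$.*

PROOF. Apply Theorem 6 with $d=(t/\gamma)^5$, $W=n$ and $\Lambda=\infty$. Then delete every hypothesis except the two constants, those returned to the algorithm, and their negatives. The answers remain maximizers, so the run is unchanged, and $M^*$ is still at least $2\gamma$. □

On these same dictionaries, Theorem 5 needs only $1/\gamma$ rounds, up to logarithmic factors.

## 6. DISCUSSION

Huberizing was proposed in [17] for statistical reasons. Theorems 5 and 6 show that it also has a computational benefit. For dictionaries of quasi-polynomial size, and up to logarithmic factors, a constant cap on the weights brings the number of rounds down to $\gamma^{-2/3}$. Without the cap, $\gamma^{-1}$ rounds are necessary and sufficient. Without randomization as well, $\gamma^{-2}$ rounds are necessary.

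The upper bound is not specific to classification. Closure under negation was used there only to ensure $M^*\ge0$, and levels in $[-1,1]$ work equally well. Consider any zero-sum game with payoffs in $[-1,1]$, $n$ rows and $N$ columns. It can be solved to accuracy $\gamma$ in about $(\ln N)^{1/4}/\gamma$ rounds of parallel best responses, up to powers of $\ln(n/\gamma)$, provided that best responses to signed row weights are available.

The closest earlier results on boosting are [15] and [7]. They also use one bag to simulate several boosting steps, but their weak learners are not minimizers, and the saving costs exponentially many calls. The closest results in optimization are [5] and [8], which smooth with a noise distribution that does not adapt to the coordinates. The rate $d^{1/4}/\gamma$ has the same form as the Euclidean rate of [9], but there $d$ is the number of variables. Here it is the complexity of the dictionary, and the number of weights enters only through logarithms.

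Three questions remain open:

- Is the same number of rounds attainable with nonnegative weights only, as in bootstrap resampling?
- Does Theorem 6 hold for $\pm1$-valued dictionaries? Our proof orders the stages by rescaling them, which requires real values.
- What is the exact number of rounds for intermediate caps $W$? We prove only an upper bound in that range.
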